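# The gain from nonlinear estimation in high-dimensional pointwise regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For pointwise estimation of a $\beta$-Hölder regression function of $d$ covariates, Young (2026) showed that the ratio of the minimax mean squared error to that of the best kernel estimator tends to one as $d\to\infty$. We determine the leading term by which it falls short of one. In the large-sample limit the ratio is $1-\kappa(\beta/d)^3+o(d^{-3})$, where $\kappa$ is given by a convex third-moment problem and lies between $4.94$ and $5.17$. This strictly improves both classical bounds: linear estimators correspond to $\kappa=0$, and the hardest one-dimensional subproblem of Donoho and Liu to $\kappa=16/3$. The constant is attained by adding a clipped cubic polynomial in local averages to the kernel estimator. We obtain the corresponding sharp result for every $L_p$ loss with $p>1$. For absolute error loss the gain is of a larger order, and the ratio is $1-(\beta/d)\log\log d+O(1/d)$.

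## 1 Introduction

The best linear estimator of a smooth function at a point is well understood (Sacks and Ylvisaker, 1978; Ibragimov and Khasminskii, 1984; Donoho, 1994). Much less is known about the best estimator. Sacks and Strawderman (1982) showed that linear minimax rules can be improved by nonlinear ones. Donoho and Liu (1991) limited the possible improvement in mean squared error to a factor of $1.25$, by restricting the problem to its hardest line segment, and Fan (1993) carried this argument over to regression with random design. To our knowledge, the position of the Hölder minimax constant between these two bounds has remained undetermined.

Young (2026) identified a regime in which the constant can be found. Using the augmented van Trees inequality, that paper shows that the best kernel estimator becomes exactly minimax as the covariate dimension grows. The dimension thus supplies a small parameter, and one may ask for the *size* of the Sacks–Strawderman improvement. What is its order in $d$, and does the hardest segment predict it correctly? We answer both questions.

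### 1.1 The minimax ratio, and outline of our contributions

We observe independent pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, with
$$Y_i=f(X_i)+\sigma N_i,$$
where the $N_i$ are standard normal and independent of the covariates. The covariate density $p_X$ is bounded, has bounded support, and is continuous and positive at the point of interest $x_0$.

Following Young (2026), let $\mathcal H(\beta,L)$ consist of the Borel functions such that, for this fixed $x_0$ and all $x$,
$$
\begin{aligned}
|f(x)-f(x_0)|&\le L\|x-x_0\|^\beta &&\text{if }\beta\in(0,1],\\
\|\nabla f(x)-\nabla f(x_0)\|&\le L\|x-x_0\|^{\beta-1} &&\text{if }\beta\in(1,2],
\end{aligned}
$$
with $f$ differentiable in the second case. For $\beta\le1$ we also treat the usual global class $\mathcal H^{\rm g}(\beta,L)$, in which the first inequality holds for all pairs of points. Let $\mathcal F$ be any of these classes. They fall into two types:

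- **Type I:** $\mathcal H(\beta,L)$ with $\beta\le1$, and $\mathcal H^{\rm g}(\beta,L)$ with $\beta<1$.
- **Type II:** $\mathcal H(\beta,L)$ with $\beta>1$, and the Lipschitz class $\mathcal H^{\rm g}(1,L)$.

Write $L_\beta=L/(1\vee\beta)$, let $\omega_d$ be the volume of the unit ball, and let $N$ be standard normal. For $p\ge1$ we compare
$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f|\hat f(x_0)-f(x_0)|^p$$
with the benchmark
$$
\mathcal K_n=\min_{h>0}\ \mathbb E\left|\frac{d\,L_\beta h^\beta}{2\beta+d}+\left(\frac{2(\beta+d)}{2\beta+d}\cdot\frac{\sigma^2}{n\,p_X(x_0)\,\omega_dh^d}\right)^{1/2}N\right|^p .
$$
The two coefficients are the asymptotic maximal bias and standard deviation for the optimal kernel, proportional to $(1-\|u\|^\beta)_+$, at bandwidth $h$. For $p=2$, $\mathcal K_n$ is the denominator in Young (2026, Theorem 6). Put
$$\underline\rho_p(d)=\liminf_{n\to\infty}\mathcal R_n/\mathcal K_n,\qquad \overline\rho_p(d)=\limsup_{n\to\infty}\mathcal R_n/\mathcal K_n .$$
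A statement about $\rho_p(d)$ is asserted for both quantities. Thus $n\to\infty$ first, and then $d\to\infty$ with $\beta$ and $p$ fixed.

The bounds in Young (2026) give $1-O((\log d)/d)\le\rho_2(d)\le1$. Our contributions are as follows.

1. We find the limit of $d^3\{1-\rho_p(d)\}$ for every $p>1$. For squared error it is strictly positive, and strictly smaller than the value allowed by the hardest segment.
2. We construct estimators and priors that approach this limit.
3. We show that $1-\rho_1(d)\sim(\beta/d)\log\log d$.

Section 2 states the results and Section 3 describes the constructions. Proofs are collected in Appendix A.

## 2 The size of the nonlinear gain

Let $\nu(dy)=e^y\,dy$ on $\mathbb R$ and $\iota=\mathbf 1_{(-\infty,0]}$. Unmarked inner products and norms of functions are those of $L_2(\nu)$ and its tensor powers. Call a Lipschitz function $\chi:\mathbb R\to\mathbb R$ *admissible* if it is constant on $(-\infty,0]$, vanishes for all large $y$, and satisfies
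$$
\chi(y)\ge\chi(0)-y\ \text{ for }y\ge0\quad\text{(Type I)},\qquad\quad \chi\text{ is 1-Lipschitz}\quad\text{(Type II)}.\tag{1}
$$
The second condition implies the first. For $c>0$ define
$$
\vartheta(c)=\inf\big\|c^{-1}\mathbb E\chi^{\otimes3}-\iota^{\otimes3}\big\|^2,\tag{2}
$$
where the infimum is over random admissible functions taking finitely many values, with $\mathbb E\chi=0$. The problem is convex in the law of $\chi$, and depends on $\mathcal F$ only through its type.

**Theorem 1 (Squared error loss).** *As $d\to\infty$,*
$$\rho_2(d)=1-\kappa\Big(\frac\beta d\Big)^3+o(d^{-3}),\qquad \kappa=\frac23\{7+\vartheta(2)\}.$$
*For both types, $4.94<\kappa<5.17$.*

The numerical bounds come from the next two examples, which apply to both types.

**Example 2 (An upper bound on $\vartheta$).** For $t>0$ take $\chi(y)=\zeta\,(t-y_+)_+$, where $\zeta$ equals $1$ with probability $1/3$ and $-1/2$ otherwise. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^3=1/4$ and $\|(t-y_+)_+\|^2=2(e^t-1-t)$. Hence
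$$\vartheta(c)\le1-\frac{t^3}{2c}+\frac{(e^t-1-t)^3}{2c^2}.$$
Small $t$ gives $\vartheta(c)<1$, and $t=1.2$ gives $\vartheta(2)<0.75$. Taking $t^3=4c$ shows that $\vartheta(c)\to0$ as $c\to0$.

**Example 3 (A lower bound on $\vartheta$).** Let $g$ be a bounded probability density with respect to $\nu$, with bounded support in $[0,\infty)$ and mean $l$. By (1), the centred variable $\zeta=\langle\iota-g,\chi\rangle$ is at most $l$. Taking expectations in $(\zeta-l)(\zeta+l/2)^2\le0$ gives $\mathbb E\zeta^3\le l^3/4$. The Cauchy–Schwarz inequality against $(\iota-g)^{\otimes3}$ now yields
$$\vartheta(c)\ge\frac{\{1-l^3/(4c)\}_+^2}{(1+\|g\|^2)^3}.$$
Choosing $l$ small gives $\vartheta(c)>0$, and choosing $\|g\|$ small shows that $\vartheta(c)\to1$ as $c\to\infty$. For $g(y)\propto2-y$ on $(0,2]$ we have $l=4/(e^2-3)$ and $\|g\|^2=2(e^2-5)/(e^2-3)^2$, so $\vartheta(2)>0.42$.

To compare Theorem 1 with the hardest segment, put $a=2\beta/(2\beta+d)$. Let $R(t)$ be the minimax mean squared error for a normal mean bounded by $\sqrt t$, with unit variance. Relative to $\mathcal K_n$, the lower bound of Donoho and Liu (1991) is
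$$\sup_{t>0}t^{a-1}R(t)\Big/\sup_{t>0}\frac{t^a}{1+t}.\tag{3}$$
For $t\le1$ the symmetric prior on the endpoints is least favourable (Casella and Strawderman, 1981). Its Bayes risk is $t\{1-t+t^2-\frac53t^3+O(t^4)\}$ (Guo et al., 2011, equation (61)), so
$$R(t)=\frac t{1+t}\Big\{1-\frac23t^3+O(t^4)\Big\}.$$
Always $R(t)\le t/(1+t)$, and $t^a/(1+t)$ misses its maximum by at least a constant multiple of $a$ unless $t\sim a$. Therefore (3) equals $1-\frac{16}3(\beta/d)^3+o(d^{-3})$, which is Theorem 1 with $\vartheta(2)$ replaced by $1$. Between 92% and 97% of the gain permitted by the hardest segment can actually be realized.

### 2.1 Extensions to other loss functions

Theorem 1 is the case $p=2$ of the following result.

**Theorem 4 ($L_p$ loss).** *Let $p>1$ and $c_p=2/(p-1)^2$. As $d\to\infty$,*
$$\rho_p(d)=1-\frac{p\,\{7+\vartheta(c_p)\}}{3(p-1)^2}\Big(\frac\beta d\Big)^3+o(d^{-3}).$$

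By Examples 2 and 3, the factor in braces lies strictly between $7$ and $8$. It tends to $7$ as $p\to\infty$ and to $8$ as $p\searrow1$. The whole coefficient diverges as $p\searrow1$, and at $p=1$ the order changes.

**Theorem 5 (Absolute error loss).** *As $d\to\infty$,*
$$\rho_1(d)=1-\frac{\beta\log\log d}{d}+O(1/d).$$

## 3 Correcting the kernel estimator

Take $x_0=0$ and put $s=\beta/d$. For a bandwidth $h$ and $u=x/h$, we use the radial coordinate $y(u)=(\|u\|^\beta-1)/s$. The kernel window is $\{y\le0\}$, and the image of $du/\omega_d$ is
$$\nu_s(dy)=(1+sy)^{1/s-1}\,dy,\qquad y>-1/s,$$
which tends to $\nu$ as $s\to0$. A subscript $s$ marks inner products and norms in $L_2(\nu_s)$.

In the *radial experiment* with noise level $\epsilon$ we observe
$$Z(\varphi)=\langle F,\varphi\rangle_s+\epsilon W(\varphi)$$
for bounded $\varphi$ of bounded support, where $W$ is Gaussian white noise on $L_2(\nu_s)$. The estimand is $\theta=F(-1/s)$. The profile $F$ ranges over the set $\mathcal P$ defined by
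$$|F(y)-\theta|\le1+sy\quad\text{(Type I)},\qquad\quad F\text{ is }s\text{-Lipschitz}\quad\text{(Type II)}.$$
Lemma 7 below turns our estimators and priors for this experiment into ones for the regression model.

Let $m(y)=(-y)_+$. The optimal kernel is $k=(1+s)m$, and the kernel estimator is $T=Z(k)$. Direct integration gives $\int k\,d\nu_s=1$, and shows that the maximal bias and the variance of $T$ are
$$b=\int k(y)(1+sy)\,d\nu_s=\frac1{1+2s},\qquad \varsigma^2=\epsilon^2\|k\|_s^2=2(1+s)b\,\epsilon^2 .$$
In these units the benchmark is
$$K(\epsilon)=\min_{t>0}\mathbb E\big|t^sb+t^{-1/2}\varsigma N\big|^p.\tag{4}$$

The endpoints of the hardest segment are $\pm sm$. However, the bias of $T$ is equally extreme at $\pm s(m+\chi)$ for every admissible $\chi$. Our priors randomize $\chi$ in order to conceal the sign of the bias, and (2) measures how well this can be done.

To construct the estimator for $p>1$, fix an integer $M\ge2$ and split $I=(-M,-1/M]\cup(0,M]$ into cells of length $1/M$. Let $V\subset L_2(\nu)$ consist of the functions that are constant on cells, vanish off $I$ and have integral zero. Let $\Pi$ denote restriction to $I$ followed by orthogonal projection onto $V$, so that $\Pi$ annihilates constants. Put $\bar m=\Pi m$ and $\tau=s/\epsilon$. Define a Gaussian vector $G\in V$ by
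$$\langle G,\varphi\rangle=\epsilon^{-1}Z(\varphi\,d\nu/d\nu_s),\qquad\varphi\in V .$$
It records contrasts between averages over thin spherical shells, and its covariance $\Sigma$ tends to the identity as $s\to0$.

For a symmetric 3-tensor $Q$, write $Q(u,v,w)=\langle Q,u\otimes v\otimes w\rangle$ and $Q(v)=Q(v,v,v)$. The associated Hermite polynomial is $H_Q(G)=Q(G)-3\langle Q,\Sigma\otimes G\rangle$. Let $\psi\in V$ be such that $\langle\psi,w\rangle$ is the $\nu$-mean of $w$ on $(0,M]$ minus its $\nu$-mean on $(-M,-1/M]$. Given a symmetric 3-tensor $Q_0$ on $V$, a vector $\lambda_0\in V$ and $\eta>0$, set
$$Q=Q_0+\eta\,\psi^{\otimes3},\qquad\lambda=\lambda_0+\frac3{p-1}Q(\bar m,\bar m,\cdot).$$
The corrected estimator is
$$\hat\theta=T+[U],\qquad U=\tau^3H_Q(G)+\tau^5\langle\lambda,G\rangle,\tag{5}$$
where $[\,\cdot\,]$ clips to the interval $[-s^{5/4},s^{5/4}]$. The optimal $(Q_0,\lambda_0)$ comes from the dual of a discretization of (2), but most of the gain is available explicitly.

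**Example 6 (An explicit correction).** Let $\bar\iota=\alpha\,\Pi\iota$, where $\alpha$ is the $\nu$-mean of $m$ on $(-M,-1/M]$, and take
$$Q_0=\frac{c_p}{6(p-1)}\big(\bar\iota^{\otimes3}-\bar m^{\otimes3}\big),\qquad\lambda_0=0.$$
As $\eta\to0$ and then $M\to\infty$, the coefficient achieved by (5) is at least that of Theorem 4 with $7$ in place of $7+\vartheta(c_p)$; see Appendix A.3.

For absolute error loss we use instead $T_0+\frac12\operatorname{sgn}(T-T_0)$, where $T_0$ is the average over a window of much larger volume.

## 4 Discussion

In high dimensions the nonlinear gain has a sharp leading term for every $L_p$ loss. Under squared error it is very small, which explains why a one-dimensional submodel recovers the leading minimax constant. At the first order at which the linear upper bound and the hardest-segment lower bound differ, however, neither is correct.

We do not have a closed form for $\vartheta$, and do not know whether its value differs between the two types. Lemma 11 approximates it by finite-dimensional convex problems. We have also not determined how fast $n$ must grow with $d$ for the expansions to hold in a joint limit.

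## References

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Annals of Statistics*, 9:870–878.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, 19:668–701.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Annals of Statistics*, 20:944–970.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Annals of Statistics*, 21:196–216.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57:2371–2385. Equation numbers refer to arXiv:1004.3332.

Ibragimov, I. A. and Khasminskii, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability and its Applications*, 29:18–32.

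Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, volume 2, pages 287–304. Academic Press.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics*, 6:1122–1137.

Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.

## A Proofs of results

Throughout, $C$ denotes a positive constant that may change between occurrences.

### A.1 Reduction to the radial experiment

The rescaling below is of the kind used by Donoho and Low (1992). We give the details because both the class and the loss are unbounded.

Let $\mathcal F_1$ be the class $\mathcal F$ with $x_0=0$ and $L=1\vee\beta$. Call a profile $F$ *realizable* if $u\mapsto F(y(u))$ is a uniform limit of members of $\mathcal F_1$ supported in a fixed ball.

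**Lemma 7.** *Fix $d$, $p\ge1$ and $\epsilon>0$.*

*(i) If a prior on finitely many realizable profiles has Bayes risk $\mathcal B$ in the radial experiment, then $\underline\rho_p(d)\ge\mathcal B/K(\epsilon)$.*

*(ii) Let $\varphi_0,\dots,\varphi_J$ be linearly independent, bounded and of bounded support, with $\int\varphi_j\,d\nu_s=\mathbf 1_{\{j=0\}}$. Let $\Theta$ be bounded and almost everywhere continuous, and put $\hat\theta=Z(\varphi_0)+\Theta(Z(\varphi_1),\dots,Z(\varphi_J))$. Then*
$$\overline\rho_p(d)\le\sup_{F\in\mathcal P}\mathbb E_F|\hat\theta-\theta|^p/K(\epsilon).$$

*Proof.* Put $n_h=np_X(0)\omega_dh^d$ and choose $h$ so that $\sigma^2=\epsilon^2n_hL_\beta^2h^{2\beta}$. Then $h\to0$ and $n_h\asymp n^{2\beta/(2\beta+d)}$. With $U_i=X_i/h$ and $g(u)=f(hu)/(L_\beta h^\beta)$, the rescaled responses are
$$Y_i'=g(U_i)+\epsilon\sqrt{n_h}\,N_i,\qquad g\in\mathcal F_1 .$$
Moreover $\mathcal K_n=(L_\beta h^\beta)^pK(\epsilon)$.

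(i) Put weights $\pi_j$ on finitely many $g_j\in\mathcal F_1$ of bounded support. Given the design, the Bayes risk is
$$\mathbb E\min_t\sum_j\pi_j|t-g_j(0)|^p\exp\{(\Lambda^{1/2}\mathbf N)_j-\Lambda_{jj}/2\},$$
where $\mathbf N$ is a standard normal vector and $\Lambda_{jl}=\epsilon^{-2}n_h^{-1}\sum_ig_j(U_i)g_l(U_i)$. This expression is at most $\max_j|g_j(0)|^p$, and is continuous in $\Lambda$ and the $g_j(0)$. Also $\Lambda_{jl}\to\epsilon^{-2}\omega_d^{-1}\int g_jg_l$ in probability. Let $n\to\infty$, and then let the $g_j$ tend to the given profiles. The limit is $\mathcal B$.

(ii) Write $g=g_0+g_1$, where $g_0$ is the Taylor polynomial at zero, of degree $0$ if $\beta\le1$ and degree $1$ otherwise. Then $|g_1(u)|\le\|u\|^\beta$. For Type II, $g_1$ is also 1-Lipschitz in $\|u\|^\beta$ along each ray. The spherical means of $g$ therefore form a profile $F\in\mathcal P$ with $\theta=g(0)$.

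Let $B$ be a ball containing the supports of all $\varphi_j\circ y$, and write $\bar u=(1,u^\top)^\top$. Let $\mathcal E_n$ be the event that $n_h^{-1}\sum_i\mathbf 1_B(U_i)\bar U_i\bar U_i^\top$ lies between one half and twice its positive definite limit. Bernstein's inequality gives $\mathbb P(\mathcal E_n^c)\le Ce^{-n_h/C}$. On $\mathcal E_n$, add to $\varphi_j\circ y$ a function $\mathbf 1_B(u)\gamma_j^\top\bar u$, chosen so that the sum $\tilde\varphi_j$ satisfies
$$n_h^{-1}\sum_i\tilde\varphi_j(U_i)\bar U_i=\omega_d^{-1}\int\varphi_j(y(u))\,\bar u\,du .$$
The vectors $\gamma_j$ are bounded on $\mathcal E_n$ and tend to zero in probability. For $\hat Z_j=n_h^{-1}\sum_i\tilde\varphi_j(U_i)Y_i'$ we have
$$\hat Z_j-\langle F,\varphi_j\rangle_s=\Big\{n_h^{-1}\sum_i(\tilde\varphi_jg_1)(U_i)-\omega_d^{-1}\!\int(\varphi_j\circ y)\,g_1\Big\}+\epsilon n_h^{-1/2}\sum_i\tilde\varphi_j(U_i)N_i .$$
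The term in braces is bounded on $\mathcal E_n$. By Chebyshev's inequality it tends to zero in probability, uniformly in $g$. The last terms are conditionally Gaussian, with covariances that are bounded on $\mathcal E_n$ and converge in probability to $\epsilon^2\langle\varphi_j,\varphi_l\rangle_s$.

On $\mathcal E_n$ use the estimator $\hat Z_0+\Theta(\hat Z_1,\dots,\hat Z_J)$. The numbers $\langle F-\theta,\varphi_j\rangle_s$ are bounded, so along any sequence $g=g^{(n)}$ we may pass to a subsequence on which they converge. By weak convergence and uniform integrability, the risk on $\mathcal E_n$ converges to the Gaussian risk at the limiting mean vector. The Gaussian risk is continuous in the mean vector, so this is at most $\sup_F\mathbb E_F|\hat\theta-\theta|^p$.

On $\mathcal E_n^c$ it suffices, by Cauchy–Schwarz, to use any estimator of $f(0)$ whose error has a uniformly bounded $2p$th moment. Take a fixed number $q>2pd$ of disjoint groups of $d+1$ observations. Select the group whose covariates span the simplex of largest volume $\mathcal V$, and evaluate its affine interpolant at zero. The Taylor remainder of $f$ is bounded on the support of $p_X$. By Cramer's rule the error is therefore at most $C(1+\max|N_i|)/\mathcal V$, with the maximum taken over these groups.

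The volume of a simplex is proportional to the product of the $d$ successive distances from a vertex to the affine hull of its predecessors. Each distance is below $t$ with probability at most $Ct$. Hence $\mathbb P(\mathcal V\le t)\le Ct^{q/d}$, and $\mathbb E\mathcal V^{-2p}<\infty$. ∎

### A.2 Proof of Theorems 1 and 4

Write $\ell(t)=|t|^p$, $c=c_p$, $\Delta=T-\theta$ and $\Psi(x)=\mathbb E\ell(x+\varsigma N)$. Choose $\epsilon$ to correspond to an optimal bandwidth, so that the minimum in (4) is attained at $t=1$ and $K(\epsilon)=\Psi(b)$.

Comparison with $t=1/s$ gives
$$\|b+\varsigma N\|_{L_p}\le s^{-s}b+\sqrt s\,\varsigma\|N\|_{L_p}.$$
Thus $\varsigma$ is bounded as $s\to0$, and the right side tends to one. Strict convexity of $\ell$ then forces $\varsigma\to0$. Since $\ell$ is smooth near $1$ and grows polynomially, $\Psi^{(j)}(x)\to\ell^{(j)}(1)$ for each $j$ whenever $x\to1$.

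Stationarity at $t=1$ reads $sb\Psi'(b)=\varsigma^2\Psi''(b)/2$. With $r=\epsilon^2(1+s)/s$, it follows that
$$\Psi'(b)=r\Psi''(b),\qquad r\to\frac1{p-1},\qquad\epsilon k=r\tau m,\qquad\tau^2\sim(p-1)s.\tag{6}$$

If $\chi\in L_2(\nu)$ is constant on $(-\infty,0]$, then $\langle\chi,m\rangle=\langle\chi,\iota\rangle$. As $\|m\|^2=2$ and $\|\iota\|=1$, any finitely supported law on such functions satisfies
$$\|\mathbb E\chi^{\otimes3}-c\,m^{\otimes3}\|^2=7c^2+\|\mathbb E\chi^{\otimes3}-c\,\iota^{\otimes3}\|^2.\tag{7}$$
The infimum of (7) over the laws in (2) is $\Gamma:=c^2\{7+\vartheta(c)\}$. By (6), and since $\Psi(b)\to1$, our task is to prove that
$$\Psi(b)\rho_p(d)=\Psi(b)-\frac{p\,\tau^6}{12(p-1)}\{\Gamma+o(1)\}.\tag{8}$$
We treat the lower and upper bounds separately. Both rest on the following identity.

**Lemma 8.** *Let $G$ take values in a Euclidean space of bounded dimension. Suppose $(G,\Delta)$ is jointly Gaussian with*
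$$\mathbb E\Delta=-x,\quad\operatorname{Var}\Delta=\varsigma^2,\quad\mathbb EG=\tau(\mu+v),\quad\operatorname{Cov}G=\Sigma,\quad\operatorname{Cov}(G,\Delta)=r\tau\mu .$$
*Then*
$$\mathbb E[\ell'(\Delta)G]=-\tau\big[\Psi'(x)v+\{\Psi'(x)-r\Psi''(x)\}\mu\big].\tag{9}$$
*If $s\to0$, $x\to1$, and $\mu$ and $Q$ remain bounded, then uniformly in $v$,*
$$\mathbb E[\ell'(\Delta)H_Q(G)]=-p\tau^3\Big\{Q(v)-\frac{3Q(\mu,\mu,v)}{p-1}-cQ(\mu)+o(1)(1+\|v\|^3)\Big\}.\tag{10}$$

*Proof.* For a vector $u$ put $A=\tau\langle u,\mu\rangle$ and $B=\tau\langle u,v\rangle$. Exponential tilting and the oddness of $\Psi'$ give
$$\mathbb E\big[\ell'(\Delta)e^{\langle u,G\rangle-\langle u,\Sigma u\rangle/2}\big]=-e^{A+B}\Psi'(x-rA).$$
The terms of degree one in $u$ give (9). The term of degree three on the left is $\mathbb E[\ell'(\Delta)H_{u^{\otimes3}}(G)]/6$. The Taylor coefficients in $(A,B)$ on the right converge to those of $-pe^{A+B}\{1-A/(p-1)\}^{p-1}$, whose cubic part is
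$$-\frac p6\Big(B^3-\frac{3A^2B}{p-1}-cA^3\Big).$$
The tensors $u^{\otimes3}$ span the symmetric tensors, so (10) follows. ∎

**Lemma 9 (Lower bound).** *Fix a law of $\chi$ as in (2), and let $\xi$ be an independent uniform sign. For small $s$ the profiles $F=\xi s(m+\chi)$ are realizable, and their Bayes risk is at least*
$$\Psi(b)-\frac{p\,\tau^6}{12(p-1)}\big\{\|\mathbb E\chi^{\otimes3}-c\,m^{\otimes3}\|^2+o(1)\big\}.$$

*Proof.* For realizability we may take $\xi=1$. Then $\theta=1+s\chi(0)$, and $F-\theta=-(1+sy)$ for $y\le0$. By (1) and the boundedness of $\chi$, we have $F\in\mathcal P$ for small $s$. This settles $\mathcal H$ with $\beta\le1$, and also the Lipschitz class.

For $\beta>1$, approximate $F$ by continuously differentiable $s$-Lipschitz profiles. The corresponding radial functions are differentiable, with gradient at most $\beta\|u\|^{\beta-1}$ in norm.

For $\mathcal H^{\rm g}$ with $\beta<1$, let $\phi(t)=F((t^\beta-1)/s)$. We need $|\phi(t')-\phi(t)|\le(t-t')^\beta$ for $0\le t'<t$. This is clear if $t\le1$, so suppose $t>1$. The function $\phi$ is $C$-Lipschitz on $[1/2,\infty)$, uniformly in $s$, which settles the case $t-t'\le\delta$ for some fixed small $\delta>0$. Suppose then that $t-t'>\delta$.

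- If $t'\ge1$, both values of $\phi$ are $O(s)$.
- If $t'<1$, then (1) gives $-Cs\le\phi(t')-\phi(t)\le t^\beta-t'^\beta\le(t-t')^\beta$.

In either case the claim holds for small $s$.

We now bound the Bayes risk. In this proof only, let $G$ be the projection of $Z/\epsilon$ onto the span in $L_2(\nu_s)$ of $m$ and the values of $\chi$. It is sufficient, and has identity covariance and conditional mean $\gamma=\xi\tau(m+\chi)$. Also $T=r\tau\langle m,G\rangle_s$. Every profile in the prior gives $T$ the bias $-\xi b$, so $\mathbb E\ell(\Delta)=\Psi(b)$.

Averaging over the prior, define
$$A(g)=\mathbb E\big[\ell'(r\tau\langle m,g\rangle_s-\theta)\,e^{\langle\gamma,g\rangle_s-\|\gamma\|_s^2/2}\big],\qquad B(g)=\mathbb E\,e^{\langle\gamma,g\rangle_s-\|\gamma\|_s^2/2}.$$
Then $B$ is the marginal density of $G$ with respect to the standard normal law $P_0$. The complement of $\Omega=\{\|g\|_s\le\log(1/s)\}$ has probability smaller than any power of $s$. The function $A$ is odd, and on $\Omega$ its derivatives of order $j$ are $O(\tau^j)$. In particular $A\to0$ and $B\to1$ uniformly on $\Omega$.

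The posterior loss $t\mapsto\mathbb E[\ell(\Delta+t)\mid G=g]$ is convex, with derivative $A(g)/B(g)$ at zero. Its second derivative tends to $p(p-1)$ as $(s,t)\to0$, uniformly on $\Omega$. Minimizing over $t$ and integrating shows that the Bayes risk is at least
$$\Psi(b)-\frac{1+o(1)}{2p(p-1)}\int_\Omega A^2\,dP_0-o(\tau^6).\tag{11}$$

By Taylor's theorem, $A\mathbf 1_\Omega$ is within $O(\tau^5)$ in $L_2(P_0)$ of an odd cubic polynomial. It therefore suffices to find its Hermite components of degrees one and three. For a polynomial $H$ we have $\int AH\,dP_0=\mathbb E[\ell'(\Delta)H(G)]$, and restricting to $\Omega$ changes this by less than any power of $s$. For odd $H$ we may condition on $\xi=1$.

Apply Lemma 8 given $\chi$, with $x=b$, $\mu=m$ and $v=\chi$. By (6) and $\mathbb E\chi=0$, the average of (9) is exactly zero. For $\|Q\|_s=1$, the average of (10) is
$$-p\tau^3\{\langle Q,\mathbb E\chi^{\otimes3}-c\,m^{\otimes3}\rangle_s+o(1)\}.$$
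Since $\int H_Q^2\,dP_0=6\|Q\|_s^2$, we obtain
$$\int_\Omega A^2\,dP_0=\frac{p^2\tau^6}6\big\{\|\mathbb E\chi^{\otimes3}-c\,m^{\otimes3}\|_s^2+o(1)\big\}.$$
Dominated convergence replaces $\nu_s$ by $\nu$, and (11) completes the proof. ∎

For the upper bound, return to the notation of Section 3. Let $\mathcal W\subset V$ be the convex set of all $\Pi w$, where $w$ is a bounded Borel function on $(-\infty,M]$ that vanishes for $y\le0$ and satisfies (1). For such $w$ we have $|w|\le w+2y$ on $(0,M]$. Hence $\|\Pi w\|\le C\langle\psi,w\rangle+C'$ for positive constants $C,C'$, and so
$$\langle\psi,v\rangle^3\ge C^{-1}\|v\|^3-C\qquad(v\in\mathcal W),\tag{12}$$
with $C$ depending only on $M$.

**Lemma 10 (Upper bound).** *Suppose that $Q_0(v)+\langle\lambda_0,v\rangle\ge q_0$ for all $v\in\mathcal W$. Then the estimator (5) satisfies*
$$\limsup_{s\to0}\tau^{-6}\Big\{\sup_{F\in\mathcal P}\mathbb E_F\ell(\hat\theta-\theta)-\Psi(b)\Big\}\le-p\big\{q_0-cQ_0(\bar m)-3(p-1)\|Q_0\|^2\big\}+O(\eta).$$

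*Proof.* The quantities $M,Q_0,\lambda_0,\eta$ are fixed, and all estimates are uniform in $F$. As $\hat\theta$ is odd in $Z$, we may assume that $\mathbb E\Delta=-x\le0$. Put
$$z(y)=\frac{F(y)-\theta+1}s+y\ge0,\qquad w=z-y_+,\qquad D=\langle k,z\rangle_s\ge0 .$$
Then $F=\theta-1+s(m+w)$ and $x=b-sD$. Furthermore $\mathbb EG=\tau(\bar m+\Pi w)$ and $\operatorname{Cov}(G,\Delta)=r\tau\bar m$.

*Case 1: $D>s^{1/8}$.* Here $\Psi(x)\le\Psi(b)-C^{-1}s^{9/8}$, whereas the clipped correction changes the risk by $O(s^{5/4})$. The risk is therefore below $\Psi(b)$ by an amount of order at least $s^{9/8}$, which is much larger than $\tau^6$.

In the remaining cases $D\le s^{1/8}$. We claim that then $\Pi w=v+o(1)$ for some $v\in\mathcal W$.

- For Type I, take $v=\Pi(w\mathbf 1_{y>0})$. The error is at most $C\int_{-M}^{-1/M}z\,d\nu\le CD$.
- For Type II, $z$ is nondecreasing and 2-Lipschitz, so $D\to0$ forces $z(0)\to0$. Take $v=\Pi(\{w-w(0)\}\mathbf 1_{y>0})$. The error is at most $Cz(0)$.

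Let $\Omega$ be the event that $\|G-\mathbb EG\|\le\log(1/s)$ and $|\Delta+x|\le\tau\log(1/s)$. Its complement has probability smaller than any power of $s$.

*Case 2: $D\le s^{1/8}$ and $\tau\|v\|>\log^2(1/s)$.* By the hypothesis and (12), $Q(v)\ge C^{-1}\eta\|v\|^3$ for small $s$. On $\Omega$ we have $G=\tau v+o(\|\tau v\|)$, so
$$U=\tau^3\{Q(\tau v)+o(\|\tau v\|^3)\}\ge\tau^3 .$$
Thus $\tau^3\le[U]\le s^{5/4}$ and $\Delta\le-1/2$ on $\Omega$. The risk is at most $\Psi(b)-C^{-1}\tau^3$, which again suffices.

*Case 3: $D\le s^{1/8}$ and $\tau\|v\|\le\log^2(1/s)$.* On $\Omega$ we have $|U|\le C\tau^3\log^6(1/s)$, so no clipping occurs. Every fixed moment of $U$ is bounded. A Taylor expansion on $\Omega$ gives
$$\mathbb E\ell(\hat\theta-\theta)=\Psi(x)+\mathbb E[\ell'(\Delta)U]+\tfrac12\{p(p-1)+o(1)\}\,\mathbb EU^2+o(\tau^6).$$
Expanding $H_Q$ about $\mathbb EG$ into orthogonal Hermite terms yields
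$$\mathbb EH_Q(G)^2=6\langle Q,\Sigma^{\otimes3}Q\rangle+O(\|\mathbb EG\|^2+\|\mathbb EG\|^6).$$
In the present case $\tau^6\|v\|^6=o(1)\|v\|^3$, so
$$\mathbb EU^2=\tau^6\{6\|Q\|^2+o(1)(1+\|v\|^3)\}.$$
By Lemma 8 and the definition of $\lambda$,
$$\mathbb E[\ell'(\Delta)U]=-p\tau^6\{Q(v)+\langle\lambda_0,v\rangle-cQ(\bar m)+o(1)(1+\|v\|^3)\}.$$
Finally, $\Psi(x)\le\Psi(b)$, and (12) gives $Q(v)+\langle\lambda_0,v\rangle\ge q_0+\eta(C^{-1}\|v\|^3-C)$. The positive cubic term absorbs the errors $o(1)\|v\|^3$. Since $Q=Q_0+O(\eta)$, the result follows. ∎

To match the two bounds, we show that discretization loses nothing in the limit. Define
$$\Gamma_M=\inf\|\mathbb Ev^{\otimes3}-c\,\bar m^{\otimes3}\|^2,$$
where the infimum is over finitely supported laws on $\mathcal W$ with mean zero.

**Lemma 11.** *We have $0\le\Gamma-\Gamma_M\le CM^{-1/2}$, with $C$ depending only on $p$.*

*Proof.* If $\chi$ is admissible then $\Pi\chi\in\mathcal W$, so $\Gamma_M\le\Gamma$. Conversely, take a law of $v$ whose value is at most $\Gamma_M+1/M$. Then $\|\mathbb Ev^{\otimes3}\|\le C$. We turn $v$ into an admissible function by three linear maps, each of which preserves the zero mean.

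*Extension.* Write $v=\Pi w$, and let $\bar w$ be the step function of $\nu$-averages of $w$ over the grid of mesh $1/M$. On $I$, $v$ equals $\bar w$ plus a constant. Define $\tilde v$ by the same formula on $(-\infty,M]$, and as zero beyond $M$. On the span of $\mathcal W$, this linear map satisfies $\|\tilde v-v\|\le CM^{-1/2}\|v\|$. Also $\|\bar m-m\|=O(1/M)$. By (7),
$$7c^2+\|\mathbb E\tilde v^{\otimes3}-c\,\iota^{\otimes3}\|^2\le\Gamma_M+CM^{-1/2}.\tag{13}$$

*Smoothing.* Put $u(y)=M\int_{1/M}^{2/M}\tilde v(y-t)\,dt$. This function is Lipschitz and is constant on $(-\infty,0]$. It also satisfies (1) on $(-\infty,M]$. For Type I, this follows from $\bar w(y)\ge-y-1/M$ for $y>0$. For Type II, the normalized restrictions of $\nu$ to cells are translates of each other. Adjacent values of $\bar w$ therefore differ by at most $1/M$, and $|u'|\le1$.

The smoothing map has norm at most $e^{1/M}$ on $L_2(\nu)$, and moves $\iota$ by $O(M^{-1/2})$. Hence (13) holds with $u$ in place of $\tilde v$.

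*Truncation.* Let $S=\mathbb Eu^{\otimes3}$. Let $E_j$ and $P_j$ denote multiplication by $\mathbf 1_{(j,j+1]}$ and $\mathbf 1_{(-\infty,j]}$ respectively. As $\|S\|\le C$, some integer $0\le j<M$ satisfies
$$\|(E_j\otimes\mathrm{id}\otimes\mathrm{id})S\|\le CM^{-1/2}.$$
For this $j$ define
$$\chi(y)=\int_j^{j+1}\{u(y\wedge t)-u(t)\}\,dt .$$
Each integrand is admissible and vanishes for $y\ge j+1$, so $\chi$ is admissible.

We can write $\chi=P_ju+JE_ju$, where $J$ is linear and
$$|JE_ju|\le|E_ju|+\mathbf 1_{(-\infty,j+1]}\int_j^{j+1}|u(t)|\,dt .$$
The integral is at most $e^{-j/2}\|E_ju\|$, so $\|J\|\le1+\sqrt e$. Expand $(P_j+JE_j)^{\otimes3}S$. By the symmetry of $S$ and the choice of $j$, each term containing $E_j$ has norm $O(M^{-1/2})$. Since $P_j$ is a contraction that fixes $\iota$,
$$\|\mathbb E\chi^{\otimes3}-c\,\iota^{\otimes3}\|\le\|S-c\,\iota^{\otimes3}\|+CM^{-1/2}.$$
Thus (13) holds for $\chi$, and its left side is then at least $\Gamma$. ∎

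*Proof of Theorems 1 and 4.* Lemmas 7(i) and 9 give the lower bound in (8).

For the upper bound, fix $M$. The tensors $\mathbb Ev^{\otimes3}$ in the definition of $\Gamma_M$ form a convex set. Let $S^*$ be the point of its closure nearest to $c\,\bar m^{\otimes3}$, and put
$$Q_0=\frac{S^*-c\,\bar m^{\otimes3}}{6(p-1)},\qquad q_0=\langle Q_0,S^*\rangle .$$
By the projection property, $\mathbb EQ_0(v)\ge q_0$ for every finitely supported law on $\mathcal W$ with mean zero. The convex envelope of $v\mapsto Q_0(v)$ on $\mathcal W$ therefore has a value in $[q_0,0]$ at zero.

Zero lies in the relative interior of $\mathcal W$, because for each $v\in\mathcal W$ there is $t>0$ with $-tv\in\mathcal W$. For Type II this holds by symmetry. For Type I, replace $w$ on each positive cell by the multiple of $y$ with the same average. This leaves $\Pi w$ unchanged and gives $|w|\le Cy$, so $-w/C$ satisfies (1).

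A convex function that is finite at a relative interior point of its domain has a subgradient there (Rockafellar, 1970, Theorems 7.2 and 23.4). Consequently some $\lambda_0\in V$ satisfies the hypothesis of Lemma 10. For this choice,
$$q_0-cQ_0(\bar m)-3(p-1)\|Q_0\|^2=\frac{\|S^*-c\,\bar m^{\otimes3}\|^2}{12(p-1)}=\frac{\Gamma_M}{12(p-1)}.\tag{14}$$
Apply Lemmas 7(ii) and 10, let $\eta\to0$, and then let $M\to\infty$ using Lemma 11. This proves (8), and hence Theorem 4. Theorem 1 follows on taking $p=2$ and using Examples 2 and 3. ∎

### A.3 Proof of the result of Example 6

The function $\bar m-\bar\iota$ is supported on $(-M,-1/M]$ and has integral zero. It is therefore orthogonal to $\bar\iota$ and to $\mathcal W$, so the cubic form $Q_0$ vanishes at $\bar\iota$ and on $\mathcal W$. Lemma 10 applies with $q_0=0$, and the first equality in (14) holds with $c\,\bar\iota^{\otimes3}$ in place of $S^*$. As $M\to\infty$,
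$$c^2\|\bar\iota^{\otimes3}-\bar m^{\otimes3}\|^2\to c^2\|\iota^{\otimes3}-m^{\otimes3}\|^2=7c^2,$$
which gives the claim. ∎

### A.4 Proof of Theorem 5

Now choose $\epsilon$ by $\epsilon^2(\|k\|_s^2-s^2)=1/(2\pi)$. Both $\epsilon$ and $\varsigma$ converge to positive constants.

*The benchmark.* Let $a=2s/(1+2s)$. Substituting $u=t^{s+1/2}b/\varsigma$ in (4) gives
$$K(\epsilon)=\{1+O(s)\}\min_{u>0}u^a\,\mathbb E|1+N/u|,\qquad\mathbb E|1+N/u|=1+\frac2u\mathbb E(N-u)_+ .$$
At $u=\sqrt{2\log(1/s)}$, the expression being minimized is $1+s\log\log(1/s)+O(s)$. For small $s$ it is at least

- $1+\frac a2\log\log(1/s)$ when $u\ge\sqrt{\log(1/s)}$;
- $2^{-a}(1+s^{2/3})$ when $1/2\le u\le\sqrt{\log(1/s)}$;
- $2^{1-a}\mathbb E|N|>3/2$ when $u\le1/2$.

Hence
$$K(\epsilon)=1+s\log\log(1/s)+O(s).\tag{15}$$

*Lower bound.* The profiles $\pm sm$ are realizable, as in Lemma 9, and have $\theta=\pm1$. With $\Phi$ the standard normal distribution function, their Bayes risk under equal weights is $2\Phi(-s\|m\|_s/\epsilon)=1-O(s)$.

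*Upper bound.* Let $k_0=s^2\,\mathbf 1\{1+sy\le s^{-2s}\}$ and $T_0=Z(k_0)$. Then $\int k_0\,d\nu_s=1$ and $\|k_0\|_s^2=\langle k,k_0\rangle_s=s^2$. Thus $T_0$ has standard deviation $O(s)$, and $\operatorname{Var}(T-T_0)=1/(2\pi)$. Consider
$$\hat\theta=T_0+\tfrac12\operatorname{sgn}(T-T_0).$$
Put $t_0=\mathbb ET_0-\theta$. By symmetry we may assume that $0\le t_0\le s^{-2s}$. Up to $O(s)$, the risk of $\hat\theta$ equals
$$\mathbb E\big|t_0+\tfrac12\operatorname{sgn}(T-T_0)\big| .$$
If $t_0\le1/2$, this is at most one. Otherwise the absolute value can be dropped. Since $\mathbb ET-\theta\le1$, the expectation is then at most
$$1+\big\{\Phi(\sqrt{2\pi}\,x)-\tfrac12-x\big\},\qquad x=1-t_0\ge-Cs\log(1/s).$$
The term in braces is nonpositive for $x\ge0$, and is at most $C|x|^3$ for $x<0$. The maximal risk is therefore at most $1+O(s)$.

Lemma 7 now gives $\rho_1(d)=\{1+O(s)\}/K(\epsilon)$. The theorem follows from (15), because $\log\log(1/s)=\log\log d+o(1)$. ∎
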